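# Checking and Synthesizing Single-Base Exponential Invariants of Linear Weighted Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariants of probabilistic and other real-weighted programs often multiply a program variable by an exponential, as in $w\cdot 4^{x-y}$. Existential arithmetic with such products is undecidable. We show that the conditions arising from Park induction can nevertheless be decided, and that the invariants can be synthesized.

We consider programs with real weights and linear arithmetic over unbounded natural-number variables. Assertions are piecewise sums of linear expressions times powers of one common base, with linear exponents. For real algebraic data, the verification conditions of upper-bound proofs by Park induction and specification statements are decidable. For an integer base and rational constants, deciding a given condition is coNP-complete. It is also decidable whether a template with unknown real coefficients has a valid instance. Checking becomes undecidable if we pass to 2-induction, allow quadratic factors, or use the two bases 2 and 3.

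## 1 Introduction

Deductive verification now covers many quantitative properties of programs. Weakest preweightings give a common semantics for costs, probabilities and path counts [5]. The Caesar verifier generates proof obligations for probabilistic programs [24], and Ahrens, Rode, Schröer and Katoen [1] extend its design to weighted programs, with the assertion language wHeyLo and the intermediate language wHeyVL. Two tasks remain outside this pipeline: a user must find the invariants, and a solver must prove the resulting inequalities. When can an algorithm do both?

**Weighted Programs and Exponential Invariants.** The following program processes $x$ jobs and gives up after $y$ failed attempts:

$$\texttt{while}\,(x>0\wedge y>0)\ \bigl\{\ \{\otimes\tfrac45;\ x:=x-1\}\oplus\{\otimes\tfrac15;\ y:=y-1\}\ \bigr\}.\tag{1}$$

Giving up costs a penalty $w$ plus one unit per remaining job. Park induction bounds the expected cost by the invariant $[x>0]\cdot(w+1)\cdot4^{x-y-1}$. The program is linear, but the invariant multiplies a variable by an exponential.

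**Goals of this Paper.** The quantifier elimination of [1] leaves such products to the SMT solver. They lie outside the decidable extension of Presburger arithmetic by exponentiation [25, 10]. In fact, addition and the relation "$z=x\cdot 2^y$ for some $y$" already have an undecidable existential theory [22]. We want complete algorithms for checking and finding these invariants on infinite state spaces, and we want to know which restrictions such algorithms need.

**Overview of Our Approach.** A failed Park check is witnessed by linear constraints and *one* nonlinear inequality. We prove that one inequality can be tested on finitely many points and rays. For synthesis, every program state imposes a linear constraint on the unknown coefficients. We describe the limits of these constraints explicitly and use them to compute the linear span of the solutions.

**Contributions.** We work in the probability instance of wHeyLo. The positive results assume linear arithmetic over $\mathbb N$, linear factors in front of exponentials, one base, and real algebraic input.

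- We decide the verification conditions of upper-bound proofs with specification statements and nested local Park induction. For an integer base and rational constants, this is coNP-complete in the size of the condition (Theorem 3.4).
- For loop-free bodies, we also decide the premises of the $\omega$-rule for lower bounds, including the comparison with the supremum (Corollary 3.5).
- We decide whether a template with fixed guards and exponents has a valid instance, and we compute an optimal one if it exists (Theorem 4.3). The base and the program's weights may also be unknown if all parameters range over a compact semialgebraic set (Theorem 4.4).
- We prove that checking is undecidable for 2-induction, for quadratic factors, and for two bases (Theorem 5.1).

## 2 Linear Weighted Programs and Their Verification Conditions

Weightings map states over $\mathbb N$ to $[0,\infty]$. The operations $\oplus,\otimes,\sqcap,\sqcup$ are addition, multiplication, minimum and maximum, with $0\cdot\infty=0$. The order $\sqsubseteq$ is pointwise, and $[b]$ is the indicator of a guard $b$.

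The counting instance of [1] is the special case with natural-number data. In its five other instances addition is idempotent, so multiplication by a variable $x$ only tests $x>0$.

### 2.1 Syntax and Semantics

Fix a real *base* $\beta>1$. *Linear expressions*, *guards* and *scalars* are

$$
\begin{aligned}
a&::=n\mid x\mid a+a\mid n\cdot a\mid a\mathbin{\dot-}a,\qquad b::=a<a\mid\neg b\mid b\wedge b,\\
m&::=p\mid m\odot m\mid\langle b\rangle\cdot m\mid(\beta^j)^a,
\end{aligned}
$$

where $n\in\mathbb N$, $j\in\mathbb Z$ and $p\in\mathbb R_{\ge0}$. Here $\dot-$ is truncated subtraction, $\odot$ is multiplication, and $\langle b\rangle\cdot m$ equals $m$ where $b$ holds and $1$ elsewhere. Constant weights $p$ need not be powers of $\beta$.

A *linear program* uses these expressions in assignments, weigh statements $\otimes m$, branching $\{C\}\oplus\{C'\}$, sequences, conditionals and loops. Its weakest preweighting $\mathsf{wp}$ substitutes at assignments, multiplies at weigh statements and adds at branchings. A loop with guard $b$, body $C$ and postweighting $f$ denotes the least fixed point of

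$$\Phi_f(X)=[\neg b]\cdot f\oplus[b]\cdot\mathsf{wp}[\![C]\!](X).$$

By *Park induction*, $\Phi_f(I)\sqsubseteq I$ implies that $I$ is an upper bound on this fixed point.

**Definition 2.1 (Entailments).** A *term* $\tau$ is a finite sum of expressions $c\cdot a\cdot\beta^{a'-a''}$ with *term constants* $c\in\mathbb R$. *Simple formulas* $\alpha$, *join formulas* $\varphi$ and *meet formulas* $\psi$ are

$$
\begin{aligned}
\alpha&::=[b]\cdot\tau\mid\infty\mid[b]\cdot\alpha\mid m\otimes\alpha\mid\alpha\oplus\alpha,\\
\varphi&::=\alpha\mid[b]\cdot\varphi\mid m\otimes\varphi\mid\varphi\oplus\varphi\mid\varphi\sqcup\varphi\mid\sup\nolimits_x\varphi\mid\triangledown(\psi\leftarrow\varphi),\\
\psi&::=\alpha\mid[b]\cdot\psi\mid m\otimes\psi\mid\psi\oplus\psi\mid\psi\sqcap\psi\mid\inf\nolimits_x\psi.
\end{aligned}
$$

As in [1], $\triangledown(\psi\leftarrow\varphi)$ equals $\infty$ where $\varphi>\psi$ and $0$ elsewhere. An *entailment* $\varphi\sqsubseteq\psi$ *holds* if, at every state, all its atoms $[b]\cdot\tau$ are nonnegative and $\varphi\le\psi$.

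With nonnegative term constants, these are wHeyLo formulas. Negative constants also allow assertions such as $1-2^{-x}$.

### 2.2 Encodings of Proof Rules

**Proposition 2.2.** Annotate a linear program with simple formulas as pre, post, loop invariants and specifications. Encode its loops by local Park induction and its calls by specification statements, in the upper-bound versions of [1]. Then its verification condition is an entailment.

Loops may be nested, and the program may also contain angelic choices and `cohavoc` statements. Nonnegativity of an annotation $\alpha$ is the further entailment $0\sqsubseteq\alpha$.

For a loop-free body and simple $f$, the function $\Phi_f$ preserves simple formulas. Hence the lower-bound premises $I\sqsubseteq\Phi_f(I)$, $\alpha\sqsubseteq\Phi_f^n(0)$ and $I(n+1)\sqsubseteq\Phi_f(I(n))$ are entailments too.

### 2.3 From Entailments to Ordered Forms

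**Definition 2.3.** An *exponential form* is a function

$$g(z)=\sum_{i=1}^n\ell_i(z)\,\beta^{e_i+E_i\cdot z}\qquad(z\in\mathbb N^k),$$

with real affine functions $\ell_i$, integers $e_i$ and vectors $E_i\in\mathbb Z^k$. It is *ordered* if $E_1\ge\dots\ge E_n$ coordinatewise. A *restriction* of $g$ fixes some variables, possibly none or all, to natural numbers.

Restrictions of ordered forms are ordered. For complexity bounds, integers are written in binary. The base and constants then lie in a fixed real number field $K$ and are written in a fixed $\mathbb Q$-basis.

**Lemma 2.4 (Reduction).** There is a nondeterministic polynomial-time algorithm that outputs ordered forms, such that an entailment holds if and only if every output is nonnegative everywhere.

Its runs and the output exponents do not depend on the values of $\beta$, the term constants, or the nonzero weights $p$. The coefficients of the $\ell_i$ are polynomials in the term constants and weights, and are affine in the term constants.

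**Example 2.5.** For $x2^y+y2^x\sqsubseteq x2^x+y2^y$, the region $x\ge y$ is parametrized by $y=z_1$ and $x=z_1+z_2$. The ordered form is $z_22^{z_1+z_2}-z_22^{z_1}$.

## 3 Deciding Entailments

Given an ordered form, absorb the factors $\beta^{e_i}$, merge summands with equal $E_i$, and delete zero summands. This gives its *reduced form*

$$g(z)=\sum_{i=1}^nA_i(z)\,\beta^{E_i\cdot z},\qquad A_i(z)=a_{i0}+\sum_{j=1}^ka_{ij}z_j,\tag{2}$$

where no $A_i$ is identically zero and the $E_i$ are distinct and decreasing. Put $H_i=E_1-E_i$. For $j\ge1$, let $i(j)$ be the least $i$ with $a_{ij}\ne0$, if there is one. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the unit vectors.

**Definition 3.1 (Thresholds and Scales).** Let $M=\sum_{i,j}|a_{ij}|$, including $j=0$. An integer $N\ge1$ is a *threshold* for $g$ if

$$N+2\le\beta(N+1)\qquad\text{and}\qquad4M(N+1)\le|a_{ij}|\,\beta^N\ \text{ whenever }a_{ij}\ne0.$$

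A *scale* for $g$ is a sequence of integers $0=B_0<B_1<\dots<B_{k+1}$ such that each $B_{r+1}$ is a threshold for all restrictions whose fixed values are at most $B_r$.

Every sufficiently large integer is a threshold, so scales exist. We say that $g$ *passes at* $y\in\mathbb N^k$ if $g(y)\ge0$ and, for each $j$, $g(y+t\mathbf e_j)\ge0$ for all sufficiently large $t\in\mathbb N$.

**Lemma 3.2 (Corner Lemma).** Let $N$ be a threshold for an ordered form $g$. If $g$ passes at $N\mathbf 1$, then $g(z)\ge0$ for all $z\ge(N+1)\mathbf 1$.

The largest exponential need not dominate: in $2^{z_1}-z_2$, the second summand wins however large $z_1$ is. The ray tests detect this situation. If they succeed, every variable $z_j$ with a negative effect is damped by its own factor $\beta^{-z_j}$.

**Theorem 3.3 (Ray Criterion).** Let $g$ be an ordered form with real coefficients and real base $\beta>1$, and let $B_0<\dots<B_{k+1}$ be a scale. Then $g\ge0$ on $\mathbb N^k$ if and only if $g$ passes at every point of $\{0,\dots,B_{k+1}\}^k$.

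For algebraic data, $B_{k+1}$ needs only polynomially many bits. A failing entailment therefore has a short witness, which is a point or a ray. Rays are needed for this, because the least violating state can have exponentially many bits. An example is $[x=n]\cdot y\sqsubseteq2^x$ with $n$ in binary.

**Theorem 3.4 (Checking).** Entailments with real algebraic base and constants are decidable. Moreover:

1. For an integer base and rational constants, the problem is coNP-complete.
2. Over each fixed real number field, failure reduces in polynomial time to the existential theory of the reals. In particular, the problem is in PSPACE.

The $\omega$-rule of [1] concludes $\sup_nI(n)\sqsubseteq\operatorname{lfp}\Phi_f$ for an ascending chain with $I(0)=0$ and $I(n+1)\sqsubseteq\Phi_f(I(n))$. Applying it also requires a comparison with a supremum on the right, which is outside Definition 2.1. We can decide this comparison as well.

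**Corollary 3.5.** Let $\alpha$ and $I(n)$ be simple formulas with nonnegative atoms and real algebraic data. Suppose that $n$ does not occur in $\alpha$ and that $I(n)\sqsubseteq I(n+1)$. Then $\alpha\sqsubseteq\sup_nI(n)$ is decidable.

## 4 Synthesizing Invariants

A *template over $K$* is a finite set of entailments whose term constants are affine functions, over $K$, of real unknowns $c_1,\dots,c_m$. The base and weights lie in $K$. A *solution* makes all the entailments hold. By Proposition 2.2, one template can describe all invariants and specifications of an upper-bound proof. It can also impose non-strict linear constraints on the unknowns.

### 4.1 Limit Constraints

Add a homogenizing coordinate $c_0$. By Lemma 2.4, the solutions are the points with $c_0=1$ of a closed convex cone

$$\mathcal C=\{c\mid\langle c,G(z)\rangle\ge0\text{ for all }G\in\mathcal G\text{ and all }z\}.\tag{3}$$

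Here $\mathcal G$ is a finite set of ordered forms whose coefficients are vectors over $K$. We include a constant form expressing $c_0\ge0$. The notation of (2) applies unchanged to vector coefficients.

**Definition 4.1.** The set $V$ of *limit constraints* contains, for every nonzero restriction of a form in $\mathcal G$, written in reduced form:

- (L1) the vector $a_{10}$, if $A_1$ is constant;
- (L2) the vector $a_{i(j)j}$, for each $j\ge1$ such that $i(j)$ exists and the $j$-th coordinate of $H_{i(j)}$ is zero.

Thus $V$ is a recursively enumerable set of nonzero vectors over $K$. It contains all nonzero values $G(z)$. A *positive dependence* is a nonempty finite combination with positive coefficients that equals zero.

**Theorem 4.2 (Alternative).** Every $v\in V$ satisfies $\langle c,v\rangle\ge0$ on $\mathcal C$. Exactly one of the following holds.

1. $V$ has a positive dependence. Then $\mathcal C\subseteq v^\perp$ for each $v$ in it.
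2. $\mathcal C$ has nonempty interior. Then every linear functional that is nonnegative on $\mathcal C$ is a finite nonnegative combination of vectors in $V$.

### 4.2 The Synthesis Algorithm

We search for witnesses of both cases in parallel. A positive dependence lets us lower the dimension and start again. In the second case, Theorem 3.4 eventually confirms a basis of the space that lies in $\mathcal C$.

**Theorem 4.3 (Synthesis).** Let $K$ be a real number field.

1. It is decidable whether a template over $K$ has a real solution. If so, a solution in $K^m$ can be computed.
2. If a linear objective over $K$ has a finite infimum on the solutions, that infimum lies in $K$. If it is attained, an optimal solution in $K^m$ can be computed.

Solutions have no elementary size bound. Consider the constraints $c_1\ge1$ and $(c_i+1-x)2^x\le c_{i+1}$ for all $x\in\mathbb N$ and $i<m$. They are solvable, but taking $x=\lfloor c_i\rfloor$ forces $c_{i+1}\ge2^{\lfloor c_i\rfloor}$.

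### 4.3 Unknown Weights and Bases

The ray criterion holds for arbitrary real data and uses finitely many sign tests. This lets us treat nonlinear parameters.

**Theorem 4.4.** Consider finitely many entailments whose term constants, nonzero weights and base are polynomials over $K$ in parameters $\pi$. Let $\Pi$ be a semialgebraic set over $K$ on which those weights are positive and the base exceeds $1$.

If there is a solution in $\Pi$, then there is a real algebraic one, and an algorithm finds it. If $\Pi$ is compact, the existence of a solution is decidable.

## 5 Limits of Automation

Three restrictions were used above: there is no minimum on the left of an entailment, factors are linear, and there is one base. None of them can simply be dropped.

**Theorem 5.1 (Undecidability).** The following problems are undecidable, even when all finite constants are natural numbers and exponents contain no subtraction.

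1. *2-induction.* Given a simple formula $I$ with base 2, does $\Phi_0(\Phi_0(I)\sqcap I)\sqsubseteq I$ hold for the fixed loop $\texttt{while}\,(r>0)\,\{r:=r-1\}$?
2. *Quadratic factors.* Does $A\sqsubseteq B$ hold for sums of expressions $q(x)\,2^{a}$, where $q$ has degree at most two and $a$ is linear?
3. *Two bases.* Does $A\sqsubseteq B$ hold for sums of expressions $a\cdot2^{a'}3^{a''}$ with linear $a,a',a''$?

The inequality $A\sqsubseteq B$ is the Park premise for a loop with guard false, post $A$ and invariant $B$. Items 2 and 3 therefore concern Park induction itself.

For item 1, the minimum lets a counterexample satisfy two inequalities, and hence an equation. Item 3 needs a different idea, since a linear factor cannot be squared. There we use rational approximations of $\log3/\log2$ to force products $2^a3^{-b}$ close to integers.

## 6 Case Study

Take program (1) with post $[x>0]\cdot(w+x)$ and the template

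$$I_c=[x>0]\cdot(c_1w+c_2x+c_3)\cdot4^{x-y}.$$

For $x\ge2$ and $y\ge1$, we have $I_c-\Phi(I_c)=c_24^{x-y}/5$, so Park induction requires $c_2\ge0$. For $x=1$ and $y\ge1$, we have $\Phi(I_c)=\frac45I_c$. The remaining condition, which also implies nonnegativity, is

$$(c_1w+c_2x+c_3)\,4^x\ge w+x\qquad(x\ge1).$$

Its restriction to $x=1$ gives $c_1\ge\frac14$ by (L2). Fixing also $w=0$ gives $c_2+c_3\ge\frac14$ by (L1). These three constraints suffice, because $(w+1)4^{x-1}\ge w+x$. The pointwise least instance has $c=(\frac14,0,\frac14)$ and is the invariant from Section 1.

Now add the requirement $c_1\le\frac15$. The template becomes unsolvable. Yet every finite set of states admits $c_1=c_2=0$ with a large $c_3$. A synthesizer that learns only from counterexample states can never refute this template, whereas one limit constraint does.

## 7 Related Work

The languages and encodings come from Ahrens et al. [1], who build on [5, 24]. Definition 2.1 follows the polarities of their quantifier elimination. Their procedure does not decide the remaining arithmetic, and they list invariant generation as future work. For piecewise linear assertions, $k$-induction checks are decidable [4], and there is full quantifier elimination over the rationals [6].

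Constraint-based generation of linear probabilistic invariants goes back to Katoen et al. [20]. Batz et al. [3] synthesize piecewise linear invariants, with termination guaranteed for finite-state loops. Wang et al. [26] give a complete method for upper bounds on assertion violations with one exponential of an affine function per location. They optimize the exponent, which our templates fix up to the base. We allow sums, signed coefficients and linear factors, and we treat integer guards exactly.

Presburger arithmetic with $2^x$ is decidable [25]. Integer linear-exponential programming is NP-complete [10], and its optimization problem is studied in [18]. These results allow many exponential constraints but no products $x\cdot2^y$, so they are incomparable with ours. Van den Dries [13] decides the real field with a predicate for powers of two, where exponents are not available as factors. Frohn and Giesl [15] handle general integer exponentiation by an incomplete method.

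Ordering exponents and separating small from large gaps are standard techniques [25, 11]. Lowering the dimension of a cone is facial reduction [8]. To our knowledge, the corner lemma for linear factors and the description of the limit constraints are new.

Items 1 and 2 of Theorem 5.1 are short consequences of the method of Denef [12] and Pheidas [22]. With predicates for the powers of 2 and 3, Presburger arithmetic is undecidable [17], while its existential fragment is decidable [19]. Item 3 uses richer terms but only one inequality. Rational approximations have been used before to obtain undecidability, for example in [16].

## 8 Conclusion

For linear programs with real algebraic weights, Park invariants built from linear factors and powers of one base can be checked and synthesized from templates. Each of three natural extensions makes checking undecidable.

Our complexity bounds refer to the verification condition, which can be exponentially larger than the program. We give no complexity bound for synthesis, and the lower-bound rules are covered only for loop-free bodies. These questions and an implementation remain for future work.

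## A Proofs of Section 2: Linear Weighted Programs and Their Verification Conditions

**Proof of Proposition 2.2.** We show by structural induction that the verification preweighting transformer $\mathsf{vp}$ of [1] preserves join formulas, up to equivalence.

Join formulas are closed under substitution of linear expressions. Weighing, branching, angelic choice and `cohavoc` correspond to constructors in the grammar. A conditional gives $[b]\cdot\varphi\oplus[\neg b]\cdot\varphi'$.

A specification statement with pre $\alpha$, post $\alpha'$ and modified variables $\vec x$ maps $\varphi$ to

$$\alpha\sqcup\sup\nolimits_{\vec x}\triangledown(\alpha'\leftarrow\varphi).$$

The local Park encoding with invariant $I$ and encoded body $C$ maps $\varphi$ to

$$I\sqcup\sup\nolimits_{\vec x}\triangledown\bigl(I\leftarrow([b]\cdot\mathsf{vp}[\![C]\!](I)\oplus[\neg b]\cdot\varphi)\bigr).$$

Both are join formulas. The verification condition bounds the resulting join formula by the simple pre. ∎

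**Proof of Lemma 2.4.** Rename bound variables apart, and assume for now that all atoms are nonnegative.

*Step 1: Reducing to one inequality.* Treat outermost $\triangledown$-subformulas as leaves. A *resolution* chooses one argument of each binary $\sqcup$ or $\sqcap$ and deletes the quantifiers, which frees their variables. It is a sum of leaves, each with a *multiplier*: the product of the brackets and scalars above it.

On $[0,\infty]$, addition and multiplication by a finite constant commute with nonempty suprema and infima. By induction, $\varphi$ is the supremum of its resolutions over all values of the freed variables. Likewise, $\psi$ is the corresponding infimum.

Hence $\varphi>\psi$ at a state if and only if $\varphi^\circ>\psi^\circ$ for some resolutions and some values of the freed variables. This holds exactly when $\psi^\circ$ is finite and one of the following is true:

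- (a) a leaf $\triangledown(\psi'\leftarrow\varphi')$ of $\varphi^\circ$ has a nonzero multiplier, and $\varphi'>\psi'$;
- (b) a leaf $\infty$ of $\varphi^\circ$ has a nonzero multiplier;
- (c) the weighted sum of the atoms of $\varphi^\circ$ exceeds that of $\psi^\circ$.

Guess the resolutions and the case. In case (a), record the conditions on finiteness and on the multiplier, and continue with $\varphi'>\psi'$. The descent ends in (b) or (c).

Next, guess the branch of each truncated subtraction and the truth value of each comparison, from the inside out. The states matching these guesses are the integer points of a rational polyhedron $P\subseteq\mathbb R_{\ge0}^d$. On them, each linear expression is affine. Each multiplier is zero or a product of positive weights and a power of $\beta$ with affine exponent.

The guesses thus determine all conditions on finiteness and multipliers. Discard the run if one fails. Otherwise put $f=-1$ in case (b). In case (c), let $f$ be the atom sum of $\psi^\circ$ minus that of $\varphi^\circ$.

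To remove the assumption on atoms, add runs that pick an atom $[b]\cdot\tau$, make guesses under which $b$ holds, and put $f=\tau$. Now the entailment holds if and only if $f\ge0$ on $P\cap\mathbb Z^d$ in every run. Each $f=\sum_i\ell_i\beta^{L_i}$ has polynomial size.

*Step 2: Ordering the exponents.* Guess an order of the affine functions $L_i$ and add $L_1\ge\dots\ge L_n$ to $P$. The vertices of $P$ and integer generators of its recession cone have polynomial bit size [23, Theorem 10.2].

By Carathéodory's theorem, each integer point $x\in P$ is $q+\sum_{j=1}^k\lambda_jr_j$. Here $k\le d$, $q$ is a convex combination of vertices, $\lambda_j\ge0$, and the $r_j$ are such generators. The point $x_0=x-\sum_j\lfloor\lambda_j\rfloor r_j$ is integral, lies in $P$, and has polynomial bit size.

Guess $x_0,r_1,\dots,r_k$ within these bounds. Check that $x_0\in P$ and that the $r_j$ are recession directions, and output

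$$g(z)=f\Bigl(x_0+\sum_jz_jr_j\Bigr).$$

These parametrizations cover exactly the integer points of $P$. The linear part of $L_i-L_{i+1}$ is nonnegative on every $r_j$, so $g$ is ordered. The claims about dependence on the constants follow from the construction. ∎

## B Proofs of Section 3: Deciding Entailments

**Proof of Lemma 3.2.** Assume $k\ge1$ and $g\ne0$, since otherwise there is nothing to prove. Let $\mu$ be the least nonzero $|a_{ij}|$. The threshold conditions give, by induction on $t$,

$$M(t+1)\beta^{-t}\le\mu/4\qquad\text{for all integers }t\ge N.\tag{4}$$

Dividing by $\beta^{E_1\cdot z}$, we may assume $g(z)=\sum_iA_i(z)\beta^{-H_i\cdot z}$. The $H_i$ are distinct increasing integer vectors with $H_1=0$. Hence

$$(H_{i'}-H_i)\cdot z\ge N\qquad\text{for }i<i'\text{ and }z\ge N\mathbf 1.\tag{5}$$

*Signs of the slopes.* For $j\ge1$, put $S_j(z)=\sum_ia_{ij}\beta^{-H_i\cdot z}$. If $i(j)$ does not exist, then $S_j=0$. Otherwise (4) and (5) give, for $z\ge N\mathbf 1$,

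$$S_j(z)=\beta^{-H_{i(j)}\cdot z}\,(a_{i(j)j}+\eta),\qquad|\eta|\le M\beta^{-N}\le\mu/2.$$

So $S_j(z)$ has the sign of $a_{i(j)j}$. Call $j$ *negative* if this sign is negative.

*Negative slopes are damped.* Let $j$ be negative, and suppose that the $j$-th coordinate of $H_{i(j)}$ is zero. At $z=N\mathbf 1+t\mathbf e_j$,

$$g(z)=\sum_iA_i(N\mathbf 1)\beta^{-H_i\cdot z}+tS_j(z)\le MN-t\,\frac\mu2\,\beta^{-H_{i(j)}\cdot N\mathbf 1}.$$

This is negative for large $t$, although $g$ passes at $N\mathbf 1$. Thus the $j$-th coordinate of $H_i$ is at least 1 for all $i\ge i(j)$. With $M_j=\sum_i|a_{ij}|$, we obtain

$$|S_j(z)|\le M_j\beta^{-z_j}\qquad\text{for negative }j.\tag{6}$$

Since $H_1=0$, we also obtain $a_{1j}\ge0$ for all $j\ge1$.

*The leading factor is positive.* From $g(N\mathbf 1)\ge0$ and (5),

$$A_1(N\mathbf 1)\ge-MN\beta^{-N}\ge-\mu/4.$$

Put $q=(N+1)\mathbf 1$. If $a_{1j}>0$ for some $j\ge1$, then $A_1(q)\ge A_1(N\mathbf 1)+\mu$. Otherwise $A_1$ is a nonzero constant that is at least $-\mu/4$, hence at least $\mu$. In both cases $A_1(q)\ge3\mu/4$.

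*Conclusion.* For $z\ge q$, write

$$g(z)=\sum_iA_i(q)\beta^{-H_i\cdot z}+\sum_j(z_j-N-1)S_j(z).$$

The first sum is at least $3\mu/4-M(N+1)\beta^{-N}\ge\mu/2$. By (4) and (6), a negative $j$ contributes at least $-M_jz_j\beta^{-z_j}\ge-(M_j/M)\mu/4$. The other contributions are nonnegative. Hence $g(z)\ge\mu/4$. ∎

**Proof of Theorem 3.3.** Necessity is clear. For sufficiency, let $z\in\mathbb N^k$. One of the $k+1$ intervals $(B_r,B_{r+1}]$ contains no coordinate of $z$.

Restrict $g$ by fixing the coordinates of $z$ that are at most $B_r$. Then $N=B_{r+1}$ is a threshold for the restriction. The restriction passes at $N\mathbf 1$, because the corresponding point lies in the box. All remaining coordinates of $z$ are at least $N+1$, so Lemma 3.2 gives $g(z)\ge0$. ∎

**Heights.** We use these standard facts about the absolute logarithmic height $\operatorname{ht}$ [7, Section 1.5]:

- $\operatorname{ht}(\xi\zeta)\le\operatorname{ht}(\xi)+\operatorname{ht}(\zeta)$, and $\operatorname{ht}(\xi^e)=|e|\operatorname{ht}(\xi)$ for $\xi\ne0$;
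- $\operatorname{ht}(\xi_1+\dots+\xi_n)\le\sum_i\operatorname{ht}(\xi_i)+\log n$;
- $\bigl|\log|\xi|\bigr|\le[K:\mathbb Q]\operatorname{ht}(\xi)$ for nonzero $\xi\in K$.

**Proof of Theorem 3.4.** Along a ray,

$$g(y+t\mathbf e_j)=\sum_\rho(\gamma'_\rho t+\gamma_\rho)\beta^{\rho t}.\tag{7}$$

List the coefficients $\gamma'_\rho,\gamma_\rho$ by decreasing $\rho$. The function is eventually nonnegative exactly when this list is lexicographically nonnegative. For algebraic data we can therefore compute a scale and perform all tests. Lemma 2.4 and Theorem 3.3 give decidability.

*Size of a scale.* Fix $K$, and let $s$ be the size of $g$ together with $\beta$. Consider a restriction with fixed values at most $B$. Each of its reduced coefficients is a sum of $O(s^2)$ products. Each product consists of an input coefficient, an integer at most $B+1$, and a power $\beta^e$ with $|e|\le2^{O(s)}(B+1)$.

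These coefficients have height at most $2^{O(s)}(B+1)$. For a nonzero restriction, with $\mu$ as above, this gives $\log(4M/\mu)\le2^{O(s)}(B+1)$. Also $\beta-1\ge2^{-O(s)}$. Since $\log(N+1)\le2\sqrt N$, every integer

$$N\ge\max\left\{\frac1{\beta-1},\ \frac{16}{(\log\beta)^2},\ \frac{2\log(4M/\mu)}{\log\beta}\right\}$$

is a threshold. Thus $B_{r+1}=2^{Cs}(B_r+1)$ defines a scale, for a constant $C$ depending only on $K$. In particular, $B_{k+1}\le2^{O(s^2)}$.

*Certificates.* To refute an entailment, guess a run of Lemma 2.4, a point of the box, and possibly a direction. By (7), it remains to find the signs of polynomially many sums $\sum_iu_i\beta^{d_i}$, where $u_i\in K$ and $d_i\in\mathbb Z$ have polynomial size.

Repeated squaring evaluates these sums with polynomially many real operations. A generator of $K$ can be guessed and verified by its minimal polynomial and an isolating interval. Problems with polynomial-time verification on a real RAM reduce to the existential theory of the reals [14], which is in PSPACE [9]. This proves item 2.

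For item 1, clear denominators and sort the $d_i$. As in [11], shorten every gap between consecutive exponents to at most $1+\lceil\log_2(1+\sum_i|u_i|)\rceil$. This preserves the sign: by integrality, the part above such a gap is zero or outweighs the part below. The shortened sum can be evaluated in polynomial time, so failure is in NP.

Finally, $[b]\cdot1\sqsubseteq0$ holds exactly when $b$ is unsatisfiable. This gives coNP-hardness. ∎

**Proof of Corollary 3.5.** Let $x$ list the variables other than $n$. For large $n$, a comparison of affine functions is determined by their coefficients of $n$ or, if these agree, by a linear condition on $x$.

Working from the inside out, we split the values of $x$ into finitely many polyhedra. On each, $\alpha$ is $\infty$ or an exponential form, and the same holds for $I(n)$ once $n$ is large enough. Where $I(n)$ is eventually $\infty$, nothing needs checking. Elsewhere, eventually

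$$I(n)=\sum_\rho\bigl(nf'_\rho(x)+f_\rho(x)\bigr)\beta^{\rho n}.$$

Let $g_1,\dots,g_{r-1}$ be the coefficients of the unbounded functions of $n$, by decreasing growth. Put $g_r=f_0-\alpha$ if $\alpha$ is finite and $g_r=-1$ otherwise. The supremum of the chain is its limit. It is therefore at least $\alpha$ exactly when $(g_1,\dots,g_r)$ is lexicographically nonnegative.

The height bounds give a computable integer $C$ such that, for $T=C(1+\sum_ix_i)$, we have $\beta^T>r$ and every nonzero $|g_j(x)|$ lies in $[\beta^{-T},\beta^T]$. The exponential form $\sum_j\beta^{-3jT}g_j$ then has the sign of the first nonzero $g_j$, and is zero if all vanish. Theorem 3.4 decides its nonnegativity on the polyhedron. ∎

## C Proofs of Section 4: Synthesizing Invariants

**Proof of Theorem 4.2.** For a restriction in reduced form, write $\widehat G(z)=\sum_iA_i(z)\beta^{-H_i\cdot z}$. Each $c\in\mathcal C$ has a nonnegative inner product with every $\widehat G(z)$, and hence with limits of positive multiples of these vectors.

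*Limit constraints are valid.* In case (L1), $\widehat G(t\mathbf 1)\to a_{10}$. In case (L2), as $t\to\infty$,

$$\frac{\widehat G(N\mathbf 1+t\mathbf e_j)}t\longrightarrow\sum_{i:\,(H_i)_j=0}a_{ij}\beta^{-H_i\cdot N\mathbf 1}.$$

Multiplying by $\beta^{H_{i(j)}\cdot N\mathbf 1}$ and letting $N\to\infty$ gives $a_{i(j)j}$.

Consequently, every vector in a positive dependence is orthogonal to $\mathcal C$, and $\mathcal C$ then has empty interior. From now on, assume that $V$ has no positive dependence.

*All limit directions are generated by $V$.* Let $D$ be the closure of the set of vectors $G(z)/\|G(z)\|$ with $G\in\mathcal G$ and $G(z)\ne0$. We claim that $D\subseteq\operatorname{cone}(V)$, the set of finite nonnegative combinations.

Take a sequence of such vectors converging to $d\in D$. Pass to a subsequence on which $G$ is fixed and each coordinate of $z$ is constant or tends to infinity. Restrict $G$ by fixing the constant coordinates. With $z_0=1$,

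$$\widehat G(z)=\sum_{(i,j):\,a_{ij}\ne0}\omega_{ij}a_{ij},\qquad\omega_{ij}=z_j\beta^{-H_i\cdot z}.$$

Let $\omega$ be the largest weight in this sum. Then $\omega\ge1$, because $A_1\ne0$. On a further subsequence, each $\omega_{ij}/\omega$ converges to some $\theta_{ij}\ge0$, and one of these limits is 1. Suppose $\theta_{ij}>0$.

- Let $j=0$. Then $i=1$, since otherwise $\omega_{i0}\to0$. Also $A_1$ is constant, since otherwise $\omega\to\infty$. So $a_{ij}\in V$ by (L1).
- Let $j\ge1$. Then $i=i(j)$, since otherwise $\omega_{ij}/\omega_{i(j)j}\to0$. Also $(H_i)_j=0$, since otherwise $\omega_{ij}\le z_j\beta^{-z_j}\to0$. So $a_{ij}\in V$ by (L2).

Thus $\widehat G(z)/\omega$ converges to a nontrivial nonnegative combination of vectors in $V$. This limit is nonzero, because $V$ has no positive dependence. The vector $d$ is a positive multiple of it, which proves the claim.

*Separation.* If $D$ is empty, $\mathcal C$ is the whole space and item 2 is immediate. Otherwise $\operatorname{conv}(D)$ is compact. It does not contain 0, since the claim would then give a positive dependence in $V$.

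Strict separation gives $c$ with $\min_{d\in D}\langle c,d\rangle>0$, so $c$ is interior to $\mathcal C$. Moreover, $\operatorname{cone}(D)=\mathbb R_{\ge0}\cdot\operatorname{conv}(D)$ is closed. By the bipolar theorem it is the dual cone of $\mathcal C$, and it lies in $\operatorname{cone}(V)$. ∎

**Proof of Theorem 4.3.** Run two searches in parallel.

- Enumerate finite subsets of $V$, and test each for a positive dependence by linear programming over $K$.
- Enumerate vectors over $K$, and test membership in $\mathcal C$ by Theorem 3.4, until the members found span the ambient space.

By Theorem 4.2 and the density of $K$ in $\mathbb R$, one search succeeds. If the first does, choose $v$ in the dependence and a matrix $T$ over $K$ whose columns form a basis of $v^\perp$. Replace each $G$ by $T^{\mathsf T}G$ and restart. The new forms are ordered and describe the same cone in the new coordinates.

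Each restart lowers the dimension. The algorithm therefore ends with a possibly empty basis of the span of $\mathcal C$, consisting of points of $\mathcal C$ over $K$. Since $c_0\ge0$ on $\mathcal C$, a solution exists exactly when some basis vector has $c_0>0$. Dividing it by $c_0$ proves item 1.

For item 2, let the objective $o$ have finite infimum $\gamma$. The points with $c_0>0$ are dense in $\mathcal C$, as one sees by adding small multiples of a solution. Hence $o(c)-\gamma c_0\ge0$ on $\mathcal C$.

Work in the final coordinates, where $\mathcal C$ has nonempty interior. By Theorem 4.2, this functional is a nonnegative combination of a finite set $V_0\subseteq V$. Consider the linear program

$$\min\{o(c)\mid c_0=1,\ \langle c,v\rangle\ge0\text{ for all }v\in V_0\}.$$

Its value is at least $\gamma$ by that combination, and at most $\gamma$ because it is a relaxation. Its data lie in $K$, so $\gamma\in K$.

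Finally, solve these programs for an increasing exhaustive sequence of finite subsets of $V$. For each finite value $\gamma'$, apply item 1 with the extra constraint $o(c)\le\gamma'$. We always have $\gamma'\le\gamma$, and eventually $\gamma'=\gamma$. If the infimum is attained, a test succeeds and returns an optimal solution. ∎

**Proof of Theorem 4.4.** Lemma 2.4 gives finitely many ordered forms $g_\pi$ with fixed exponents. Their coefficients are rational functions of $\pi$ without poles on $\Pi$.

Choose a candidate scale for each form. Let $Y$ be the set of $\pi\in\Pi$ for which all candidates are scales and all tests of Theorem 3.3 succeed. By Definition 3.1 and (7), $Y$ is a computable semialgebraic set over $K$.

By Theorem 3.3, the solution set is the union of the sets $Y$ over all choices. Enumerate them and test each by Tarski's decision procedure. A nonempty one contains a computable real algebraic point.

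The solution set is also the intersection of the relatively closed sets $\{\pi\in\Pi\mid g_\pi(z)\ge0\}$, over all forms and all $z$. If $\Pi$ is compact and there is no solution, finitely many of these sets have empty intersection. Searching for them in parallel gives a decision procedure. ∎

## D Proofs of Section 5: Limits of Automation

We reduce from solvability of integer polynomial equations over $\mathbb N$, which is undecidable [21].

### D.1 2-Induction and Quadratic Factors

Write the equation as a system of linear equations and products $z=xy$. Following the method of [12, 22], replace each product by

$$Rq=2^t-1,\qquad Rw=(2^t-1)y,\qquad q=x+Rk,\qquad w=z+Rk',$$

where $R$ abbreviates $2^{x+y+z+2}-1$ and $t,q,w,k,k'$ are fresh.

These equations imply $w=qy$ and $z\equiv xy\pmod R$. Both $z$ and $xy$ are below $R$, so they are equal. Conversely, if $z=xy$, take $t=(x+y+z+2)x$, $q=\sum_{i<x}(R+1)^i$ and $w=qy$.

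We obtain a system $f_1=\dots=f_n=0$ of integer-valued exponential forms with base 2. Choose an affine function $T$ with natural coefficients such that $|f_j|<2^T$ everywhere. Then $F=\sum_j2^{jT}f_j$ vanishes exactly at the solutions. Indeed, at any other zero the first nonzero $f_j$ would be divisible by $2^T$.

Write $F=A-B$, where $A$ and $B$ have natural coefficients. The system is unsolvable exactly when $2AB+1\le A^2+B^2$ everywhere. This proves item 2.

For item 1, let $r$ be fresh and put

$$I=[r=0]\cdot(2A+1)\oplus[r=1]\cdot(2B+1)\oplus[r=2]\cdot(A+B)\oplus[r>2]\cdot\infty.$$

The weighting $\Phi_0(\Phi_0(I)\sqcap I)$ is 0 for $r\le1$ and equals $2\min(A,B)+1$ for $r=2$. It lies below $I$ exactly when $A\ne B$ everywhere. ∎

### D.2 Two Bases

Baker's theorem [2, Theorem 3.1] has the following special case. If $\xi$ is algebraic of degree at most two and naive height at most $B\ge2$, then $\log3-\xi\log2$ is zero or has absolute value at least $B^{-O(1)}$. It is nonzero by the Gelfond–Schneider theorem.

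Factoring a quadratic form into linear forms, we obtain an absolute integer constant $C$ with

$$|Q(\log2,\log3)|\ge B^{-C}\tag{8}$$

for every nonzero integer binary quadratic form $Q$ whose coefficients are bounded in absolute value by $B\ge2$.

*Construction.* Given $P\in\mathbb Z[X_1,\dots,X_n]$, put

$$\widetilde P=P^2+\sum_{j=1}^n(X_{n+j}-X_j^{13})^2,\qquad e=\deg\widetilde P,\qquad E=6C+e+3.$$

For $v=(a,b)\in\mathbb N^2$, write $|v|=a+b$, $U(v)=2^a3^{-b}$ and $\delta(v)=\log U(v)$. Let

$$\lambda(v)=\sum_{l=1}^E\frac{(-1)^{l+1}}l\,(U(v)-1)^l.$$

Then $\lambda(v)=\delta(v)+O(|U(v)-1|^{E+1})$ whenever $|U(v)-1|\le\frac12$.

The variables are an integer $s\ge s_0$ and vectors $v_i,w_{ji},y_j\in\mathbb N^2$, for $i\in\{1,2\}$ and $1\le j\le2n$. We require $v_1\equiv(1,0)$ and $v_2\equiv(0,1)$ modulo 2. Affine substitutions enforce these conditions. With $h=2^s$ and $t_j=U(y_j)$, define

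$$
\begin{aligned}
\Theta={}&\sum_i\Bigl(\frac{|v_i|}{h^2}+h^4(U(v_i)-1)^2\Bigr)+h^2\widetilde P(t)^2+\sum_j\frac{t_j}h\\
&+\sum_{j,i}\Bigl(\frac{|w_{ji}|}{h^4}+h^2(U(w_{ji})-1)^2+h^{2E}\bigl(\lambda(w_{ji})-t_j\lambda(v_i)\bigr)^2\Bigr).
\end{aligned}
$$

Only expressions without linear factors are squared. Clear denominators and negative exponents, and separate the signs. The statement "$\Theta\ge150$ everywhere" then has the shape of item 3.

We show that, for a large computable $s_0$, it fails exactly when $P$ has a zero in $\mathbb N^n$.

*From a zero to a violation.* Extend the zero to a zero $r\in\mathbb N^{2n}$ of $\widetilde P$. Take two consecutive continued-fraction convergents of $\log3/\log2$, written as numerator–denominator vectors $u,u'$. Let $q$ be the larger denominator.

These vectors form a basis of $\mathbb Z^2$. They satisfy $|u|,|u'|\le3q$ and $|\delta(u)|,|\delta(u')|\le1/q$. Among $u,u',u+u'$, choose $v_1,v_2$ with the required parities. Choose $h=2^s$ with $q\le h^2<4q$.

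Then $|v_i|\le6h^2$ and $h^2|\delta(v_i)|\le8$. For large $q$, the first sum in $\Theta$ is thus at most $2(6+65)=142$.

Put $w_{ji}=r_jv_i$. The values of $U$ are dense in $\mathbb R_{>0}$, so we can choose $y_j$ with $|t_j-r_j|\le h^{-E-1}$. Then $U(w_{ji})-1=O(h^{-2})$, and both $\widetilde P(t)$ and $\lambda(w_{ji})-t_j\lambda(v_i)$ are $O(h^{-E-1})$.

All remaining summands tend to zero as $q\to\infty$. Hence $\Theta<150$ at points with arbitrarily large $s$.

*From a violation to a zero.* Suppose $\Theta<150$. All summands are nonnegative, so each is below 150. The implied constants below are computable from $P$ and $C$, and we choose $s_0$ large relative to them.

We have $|v_i|\le150h^2$ and $|\delta(v_i)|\le26h^{-2}$. Write $v_i=(a_i,b_i)$. The determinant $\Delta=a_1b_2-a_2b_1$ is odd, and

$$\Delta\log3=a_2\delta(v_1)-a_1\delta(v_2).$$

It follows that

$$1\le|\Delta|<2^{13}\qquad\text{and}\qquad\max_i|\delta(v_i)|\ge\frac1{300h^2}.\tag{9}$$

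The other summands give $t_j=O(h)$, $|w_{ji}|=O(h^4)$ and $U(w_{ji})-1=O(h^{-1})$. Together with the Taylor estimate, they also give

$$\delta(w_{ji})-t_j\delta(v_i)=O(h^{-E}).\tag{10}$$

Eliminating $t_j$ yields

$$\delta(w_{j1})\delta(v_2)-\delta(w_{j2})\delta(v_1)=O(h^{-E}).$$

Identify a vector $(a,b)$ with the linear form $aX-bY$. The left side is the value at $(\log2,\log3)$ of the quadratic form $w_{j1}v_2-w_{j2}v_1$, whose coefficients are $O(h^6)$. Since $E>6C$, inequality (8) forces this form to vanish identically.

The linear forms $v_1,v_2$ are not proportional. Hence $w_{j1}=r_jv_1$ and $w_{j2}=r_jv_2$ for one rational $r_j\ge0$. Moreover, $\Delta r_j=\det(w_{j1},v_2)$ is an integer.

By (9) and (10), $r_j-t_j=O(h^{2-E})$. Since $\widetilde P(t)=O(h^{-1})$ and $E\ge e+3$, we get $\widetilde P(r)=O(h^{-1})$. But $\Delta^e\widetilde P(r)$ is an integer and $\Delta$ is bounded, so $\widetilde P(r)=0$.

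Thus $P(r_1,\dots,r_n)=0$, and $r_j^{13}=r_{n+j}$ for $j\le n$. The denominator of $r_j^{13}$ divides $\Delta$ and is therefore below $2^{13}$. So each $r_j$ is a natural number, and $P$ has a zero in $\mathbb N^n$. ∎
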